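\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\pa}{\partial}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\La}{\Lambda}
\newcommand{\f}{\varphi}
\newcommand{\ep}{\epsilon}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\id}{\mathrm{id}}
\newcommand{\re}{\operatorname{Re}}
\def\<{\langle}\def\>{\rangle}

\title{Approximate controllability of every smooth planar plate from its whole
boundary, for all but countably many structural damping constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Om\subset\bR^N$ be a bounded domain with $C^\infty$ boundary. We consider
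the hinged plate equation
$$u_{tt}+\Delta^2u-\rho\Delta u_t=0,\quad x\in\Om,\ t>0,$$
with one control, either the displacement or the moment, acting on all of
$\pa\Om$. For $\rho>2$ approximate controllability can fail, at values of $\rho$
which depend on $\Om$. We prove that the union of these values over \emph{all}
domains is countable if $N=2$, and has Hausdorff dimension zero for every $N$.
Outside this single dense set, every smooth plate is approximately controllable
in every time. No such set exists if the control may be confined to part of the
boundary. We also construct non-circular, star-shaped planar plates on which
controllability fails, for a dense set of $\rho>2$. The positive results concern
approximate controllability, not null controllability.
\end{abstract}

\section{Introduction}

Let $N\geq2$, and let $\Om\subset\bR^N$ be a \emph{smooth domain}, that is, a
bounded connected open set with $C^\infty$ boundary. Let $\nu$ be the outward
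unit normal. We write $A=-\Delta$ for the Dirichlet Laplacian, and $X^p$ for the
domain of $A^{p/2}$.

Our subject is the plate equation with the structural damping of Chen and
Russell \cite{CR},
\begin{equation}
u_{tt}+\Delta^2u-\rho\Delta u_t=0,\quad x\in\Om,\ 0<t<T,\label{plate}
\end{equation}
where $\rho>0$ is constant. It is driven by a Dirichlet control,
\begin{equation}
u=f,\quad \Delta u=0\quad\mbox{on }\pa\Om,\label{dir}
\end{equation}
or by a moment control,
\begin{equation}
u=0,\quad \Delta u=f\quad\mbox{on }\pa\Om.\label{mom}
\end{equation}
Here $f\in C_c^\infty(\Gamma\times(0,T))$, and $\Gamma\subset\pa\Om$ is open and
non-empty. The plate is \emph{approximately controllable from $\Gamma$} if, for
each initial state in $X^3\times X^1$, the attainable states $(u(T),u_t(T))$ are
dense in $X^3\times X^1$.

For $\rho>2$ we always write
$$\rho=r+1/r,\qquad r>1.$$
The operator in \eqref{plate} is then $(\pa_t-r\Delta)(\pa_t-r^{-1}\Delta)$, so
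one control has to steer two diffusions. Avdonin and Edward \cite{AE1} showed
that for a beam controlled at one end the outcome is arithmetic. In particular,
approximate controllability fails whenever $r$ is rational. The first extension
they propose is to higher dimensions.

On a given plate, failure requires $r^2$ to be a quotient of two eigenvalues of
$A$, and this excludes only countably many $\rho$. However, there is only one
shape of beam, while plates form an infinite dimensional family, over which the
eigenvalue quotients take all values. So one might expect every $\rho>2$ to be
bad for some plate. We show that, when the whole boundary is controlled, the
opposite is true.

\subsection{Main Results}

We start from a spectral criterion of a standard type.

\begin{prop}\label{crit}
Let $T>0$, and consider \eqref{plate} with either \eqref{dir} or \eqref{mom}.
Approximate controllability from $\Gamma$ fails if and only if $\rho>2$ and $A$
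has eigenfunctions $\f,\psi$, with eigenvalues $\lambda$ and $r^2\lambda$, such
that
\begin{equation}
\pa_\nu\f=\pa_\nu\psi\quad\mbox{on }\Gamma.\label{match}
\end{equation}
In that case null controllability fails as well.
\end{prop}

Define
\begin{align*}
S_N=\{\rho>0:\ &\mbox{on some smooth domain $\Om\subset\bR^N$, the plate}\\
&\mbox{is not approximately controllable from $\pa\Om$}\}.
\end{align*}
By the proposition, $S_N$ depends neither on $T$ nor on the choice between
\eqref{dir} and \eqref{mom}.

\begin{thm}\label{main}
\

A) The set $S_2$ is countable. Thus, for all $\rho$ outside one countable set,
every smooth planar plate is approximately controllable from its whole boundary
in every time $T>0$.

\smallskip
B) For every $N\geq2$, the set $S_N$ has Hausdorff dimension zero and is meagre.

\smallskip
C) For every $N\geq2$, the set $S_N$ is a dense subset of $(2,\infty)$.

\smallskip
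D) If $\rho\notin S_N$ and $\pa\Om$ is connected and real analytic, the plate is
approximately controllable from every non-empty open $\Gamma\subset\pa\Om$. On
the other hand, for every $\rho>2$ and $N\geq2$ there is a spherical shell which
is not approximately controllable from its outer sphere.
\end{thm}

Parts A and B require no convexity, topological restriction, analyticity or
genericity. In spectral terms, part A says that there are only countably many
numbers which occur, on any smooth planar domain, as the quotient of the
eigenvalues of two Dirichlet eigenfunctions with the same normal derivative.

Part C comes from balls. One could suspect that part A holds merely because
\eqref{match}, with $\Gamma=\pa\Om$, forces rotational symmetry. Our second
theorem rules out this explanation.

\begin{thm}\label{ex}
Let $I\subset(2,\infty)$ be a non-empty open interval. For every sufficiently
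large integer $n$ there exist $\rho\in I$ and a star-shaped planar domain $\Om$
with real analytic boundary, invariant under rotation by $2\pi/n$ and not a
disk, such that the plate is neither approximately nor null controllable from
$\pa\Om$ in any time.
\end{thm}

Theorem \ref{main} also gives a uniqueness result for Fourier transforms, in
which the admissible radii do not depend on the surface.

\begin{cor}\label{four}
Let $r>1$ with $r+1/r\notin S_N$, and let $k>0$. Let $\Om$ be any smooth domain
with $\bR^N\setminus\overline\Om$ connected. If $f\in L^2(\pa\Om)$ and the
Fourier transform of $f\,d\sigma$ vanishes on the spheres $|\xi|=k$ and
$|\xi|=rk$, then $f=0$.
\end{cor}

The reason behind parts A and B is that the elements of $S_N$ are
\emph{critical values} of a single functional, whose variables are a domain and
a function on it. What has to be proved is therefore a Sard theorem in infinite
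dimensions. The linearized problem is degenerate: to recover the displacement of
the boundary, one must divide by $\pa_\nu\f$, which may have zeros. In the plane
we absorb the zeros into the function spaces. In higher dimensions we do not
describe the zero set, and instead prove a Sard lemma which tolerates the
resulting loss of derivatives.

After a review of related work, Section 2.1 proves Proposition \ref{crit}, parts
C and D and the corollary, and introduces the functional. Part A is proved in
Section 2.2, part B in Section 2.3, and Theorem \ref{ex} in Section 2.4. The
Sard lemma is stated and proved in Section \ref{app}.

\subsection{Discussion}

Boundary null controllability of structurally damped plates is treated in
\cite{H}, \cite{SAI}, \cite{M} and, recently, \cite{AE2}. For equation
\eqref{plate}, those results use separation of variables and assume $\rho<2$.
The range $\rho>2$ is analyzed for the beam in \cite{AE1}, using the
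condensation index results of \cite{ABGT}. For coupled beams see \cite{ES}. We
know of no earlier result for $\rho>2$ whose exceptional set is independent of
the domain.

Proposition \ref{crit} is an instance of Fattorini's criterion \cite{F}. For
coupled heat equations with one boundary control, Olive \cite[Theorem 2.14]{O}
obtained the analogous condition on normal derivatives, and studied it on
intervals and rectangles. Overdetermined eigenvalue problems in control theory
are often handled by perturbing the domain, as in \cite{LZ}, \cite{OZ}; see also
\cite{He}. That method gives a residual set of good domains. Here the small
exceptional set lies in the physical parameter, and no domain is excluded.

Sard's theorem is false in Hilbert space \cite{K}. It holds for analytic
functionals with Fredholm Hessian \cite{FNSS}, and the end of Section 2.2 is the
usual finite dimensional reduction for that situation. The idea of removing a
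loss of derivatives in an overdetermined problem by a choice of spaces appears
in \cite{FMW}, in a case where there are no zeros to divide by. Our Sard lemma
combines a frequency truncation, as in the Nash--Moser method, with Yomdin's
theorem on near-critical values \cite{Y}. Yomdin's theory and finite dimensional
approximation are also combined in \cite{LRT}, for polynomial maps on sets with
exponentially small widths. The sets that we meet are not known in advance to be
that thin.

Theorem \ref{ex} is modelled on the recent constructions of non-circular domains
for the Schiffer and Berenstein problems and their relatives \cite{W},
\cite{CD}, \cite{CSS}, \cite{G}, \cite{GHHL}. From this literature we take the
conformal parametrization, the rotational symmetry of high order, and the idea
of balancing a near coincidence of Bessel data against a nonlinear term. Those
problems involve one frequency and constant boundary data. Ours involves two
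frequencies and a common trace which is not prescribed.

\section{Materials and Methods}

Let $\{\om_n,\f_n:n\geq1\}$ be the eigenvalues of $A$ and a real orthonormal
basis of eigenfunctions. A function \emph{vanishes to order $k$} on a set if all
its derivatives of order less than $k$ are zero there. For $k\leq0$ this is no
condition. We put
$$P_\rho=\Delta^2+\rho\Delta+1.$$
We use two classical facts about elliptic boundary problems; see
\cite[Chapter XX]{Ho}.

\smallskip
(E1) For $m\geq4$, the operator $P_\rho:H^m\cap H_0^2(\Om)\to H^{m-4}(\Om)$ is
Fredholm. If $v\in H_0^2$ and $P_\rho v\in H^{m-4}$, then $v\in H^m$ and
$\|v\|_{H^m}\leq C(\|P_\rho v\|_{H^{m-4}}+\|v\|_{L^2})$.

\smallskip
(E2) Let $\Om\subset\bC$, $m\geq1$, and let $b\in C^\infty(\pa\Om;\bC)$ have no
zeros. The Riemann--Hilbert operator $\phi\mapsto\re(b\phi)|_{\pa\Om}$ is
Fredholm from the holomorphic functions in $H^m(\Om)$ to the real functions in
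$H^{m-1/2}(\pa\Om)$, and
$\|\phi\|_{H^m}\leq C(\|\re(b\phi)\|_{H^{m-1/2}}+\|\phi\|_{L^2})$.

\subsection{Resonances}

{\bf Proof of Proposition \ref{crit}.}
Let $a_n=\<u,\f_n\>$ and $f_n=\int_\Gamma f\,\pa_\nu\f_n$. By Green's formula,
the solution is determined by
$$
a_n''+\rho\om_na_n'+\om_n^2a_n=
\begin{cases}-\om_nf_n-\rho f_n'&\mbox{for \eqref{dir}},\\
f_n&\mbox{for \eqref{mom}}.\end{cases}
$$
The characteristic roots have real parts at most $-c\om_n$, with $c>0$, and $f$
vanishes near $t=T$. Hence the final state lies in $X^3\times X^1$.

Approximate controllability fails exactly when a non-zero continuous functional
annihilates all states reachable from rest. For \eqref{mom}, Duhamel's formula
gives the value of a functional on such a state as
$\sum_n\int_0^Te_n(T-t)f_n(t)\,dt$. Here
$$e_n''+\rho\om_ne_n'+\om_n^2e_n=0,$$
and the initial data of the $e_n$ grow at most polynomially and determine the
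functional. For \eqref{dir}, integration by parts gives the same formula with
$e_n$ replaced by $e_n''/\om_n$. This replacement is a bijection of the solution
space of the differential equation. In both cases we must decide whether
\begin{equation}
\sum_ne_n(t)\,\pa_\nu\f_n=0\quad\mbox{on }\Gamma\times(0,T)\label{uc}
\end{equation}
has a non-trivial solution.

The series is analytic in $t>0$ with values in $L^2(\Gamma)$, so \eqref{uc}
extends to all $t>0$. Its Laplace transform over $(1,\infty)$ is meromorphic,
with poles only at the characteristic roots. Hence the total coefficient of each
function $e^{\alpha t}$ or $te^{\alpha t}$ in \eqref{uc} is zero. By unique
continuation, a non-zero eigenfunction cannot have zero normal derivative on
$\Gamma$. So a non-trivial solution requires a root shared by two distinct
eigenvalues.

If $\rho\leq2$, the roots belonging to $\om_n$ have modulus $\om_n$, and no root
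is shared. If $\rho>2$, they are $-r^{\pm1}\om_n$. A root is then shared by at
most two eigenvalues, $\lambda$ and $r^2\lambda$, and the vanishing of its
coefficient is \eqref{match}.

Conversely, \eqref{match} gives a solution of \eqref{uc} with
$\sum e_n\f_n=e^{-r\lambda t}(\f-\psi)$. The corresponding functional involves
finitely many modes, on which the free evolution is invertible. It is therefore
non-zero on some free final state, and no control can change its value. Thus
null controllability fails too. $\Box$

\medskip
{\bf Proof of Theorem \ref{main}, parts C and D.}
The proposition gives $S_N\subset(2,\infty)$. The radial eigenfunctions of the
unit ball have non-zero constant normal derivatives, and the $m$-th radial
eigenvalue is asymptotic to $\pi^2m^2$. Quotients of these eigenvalues are dense
in $(1,\infty)$, which proves part C.

If $\pa\Om$ is analytic, so is $\pa_\nu(\f-\psi)$. If it is also connected,
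\eqref{match} extends from $\Gamma$ to $\pa\Om$. This gives the first statement
of part D.

Now consider the shell $a<|x|<1$, and fix a spherical harmonic of degree
$l\geq1$. The associated eigenvalues $\lambda_m$ are the Dirichlet eigenvalues
of $-d^2/dx^2+c_lx^{-2}$ on $(a,1)$, where $c_l=(l+N/2-1)^2-1/4$. Hence
$$\frac{\pi^2m^2}{(1-a)^2}+c_l\leq\lambda_m\leq
\frac{\pi^2m^2}{(1-a)^2}+\frac{c_l}{a^2}.$$
Fix $m>r$ and $a_0\in(1/r,1)$. For large $l$ we have $\lambda_m/\lambda_1<r^2$
at $a=a_0$. With this $l$ fixed, $\lambda_m/\lambda_1\to m^2$ as $a\to1$. So
$\lambda_m/\lambda_1=r^2$ for some $a$. On the outer sphere, the two normal
derivatives are non-zero multiples of the same harmonic, and Proposition
\ref{crit} applies. $\Box$

\medskip
{\bf Proof of Corollary \ref{four}.}
The outgoing single layer potentials of $f$ at wave numbers $k$ and $rk$ have
zero far fields. By Rellich's lemma they vanish outside $\overline\Om$. By the
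jump relations, inside $\Om$ they have zero boundary values and normal
derivative $f$. If $f\neq0$, their real or imaginary parts are eigenfunctions
satisfying \eqref{match} on $\pa\Om$, so $r+1/r\in S_N$. $\Box$

\medskip
From now on $\Gamma=\pa\Om$. We call $(\Om,w,\rho)$ a \emph{resonance} if $\Om$
is a smooth domain, $\rho>2$, and $w\in C^\infty(\overline\Om)$ is a non-zero
real solution of
\begin{equation}
P_\rho w=0\ \mbox{ in }\Om,\qquad
w=\pa_\nu w=\Delta w=0\ \mbox{ on }\pa\Om.\label{res}
\end{equation}
The boundary conditions say that $w$ vanishes to order $3$ on $\pa\Om$. If
\eqref{match} holds, we dilate $\Om$ so that $\lambda=1/r$. Since
$P_\rho=(\Delta+r)(\Delta+1/r)$, the function $w=\f-\psi$ then solves
\eqref{res}. Conversely, from \eqref{res} we recover
$$\f=\frac{(\Delta+r)w}{r-1/r},\qquad\psi=\frac{(\Delta+1/r)w}{r-1/r}.$$
These have the same Cauchy data, so neither is zero. Thus $S_N$ is the set of
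$\rho$ which occur in resonances. To each resonance we attach
$$g=\pa_\nu\Delta w\in C^\infty(\pa\Om).$$

We describe a resonance by a defining function of $\Om$ and an extension of $w$,
both smooth on a closed ball of integer radius containing $\overline\Om$ in its
interior. Neighbourhoods refer to the $C^\infty$ topology on these data. This
topology is second countable. Consequently, if each member of a set of
resonances is assigned a neighbourhood, then countably many of these
neighbourhoods cover the set. It therefore suffices to argue locally.

\begin{lem}\label{order}
If $g$ vanishes to order $k$ at $a\in\pa\Om$, then $w$ vanishes to order $k+3$
at $a$. The function $g$ has no zero of infinite order.
\end{lem}

{\bf Proof.} In boundary normal coordinates the Cauchy data of $w$ are
$(0,0,0,g)$. The equation expresses any derivative of $w$ with at least four
normal differentiations through derivatives with fewer normal differentiations
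and no larger total order. The first claim follows by induction.

At a zero of $g$ of infinite order, $w$ and hence $\f$ would vanish to infinite
order. The odd reflection of $\f$ in boundary normal coordinates solves a second
order elliptic equation with Lipschitz leading coefficients and bounded lower
order coefficients. Such equations have the strong unique continuation property
\cite{GL}. So $\f=0$, a contradiction. $\Box$

\medskip
We now introduce the functional. Fix a reference domain $\Om$. Let
$\Phi:\overline\Om\to\bR^N$ be a $C^5$ embedding, and let
$0\neq W\in C^5(\overline\Om)$ vanish to order $3$ on $\pa\Om$. With
$w=W\circ\Phi^{-1}$, set
\begin{equation}
F(\Phi,W)=\frac{\int_{\Phi(\Om)}\big(|\Delta w|^2+w^2\big)}
{\int_{\Phi(\Om)}|\nabla w|^2},\qquad
G(\Phi,W)=\big(P_{F(\Phi,W)}w\big)\circ\Phi.\label{FG}
\end{equation}

\begin{lem}\label{had}
Suppose $(\Phi(\Om),w,\rho)$ is a resonance. Then $F=\rho$, $G=0$ and $F'=0$ at
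$(\Phi,W)$. For a variation $(\dot\Phi,\dot W)$ in the above class, put
$$\xi=\dot\Phi\circ\Phi^{-1},\qquad w'=\dot W\circ\Phi^{-1}-\xi\cdot\nabla w.$$
Then $w'\in H^2_0(\Phi(\Om))$, and
\begin{equation}
G'(\Phi,W)(\dot\Phi,\dot W)=(P_\rho w')\circ\Phi,\qquad
\Delta w'=-g\,\xi\cdot\nu\ \mbox{ on }\pa\Phi(\Om).\label{lin}
\end{equation}
\end{lem}

{\bf Proof.} Multiplying \eqref{res} by $w$ and integrating gives $F=\rho$, and
so $G=0$. On the boundary, $\dot W\circ\Phi^{-1}$ vanishes to order $3$ and
$\nabla w$ to order $2$. Hence $w'\in H_0^2$, and
$\Delta w'=-\xi\cdot\nabla\Delta w=-g\,\xi\cdot\nu$ there.

The function $w'$ is the variation of $w$ at a fixed point of space. Hadamard's
formula for differentiating integrals over a moving domain, followed by
integration by parts, gives
$$
F'(\Phi,W)(\dot\Phi,\dot W)\int|\nabla w|^2
=2\int w'P_\rho w+\int_{\pa\Phi(\Om)}
\big(|\Delta w|^2+w^2-\rho|\nabla w|^2\big)\,\xi\cdot\nu .
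$$
Both terms vanish by \eqref{res}. Since $F'=0$, the variation of $G$ is
$(P_\rho w'+\xi\cdot\nabla P_\rho w)\circ\Phi$, and $P_\rho w=0$. $\Box$

\medskip
{\bf Remark.} Resonant shapes need not be isolated. On every shell $a<|x|<1$ in
$\bR^3$, the eigenfunctions $(m|x|)^{-1}\sin\big(m\pi(|x|-a)/(1-a)\big)$ with
$m=1,3$ have the same normal derivative on both spheres. As Lemma \ref{had}
predicts, $\rho=10/3$ is constant along this family.

\subsection{The planar case}

{\bf Proof of Theorem \ref{main}, part A.}
Identify $\bR^2$ with $\bC$, with coordinate $\zeta$, and fix a resonance
$(\Om,w_0,\rho_0)$. By Lemma \ref{order}, its function $g_0$ has finitely many
zeros $a_1,\dots,a_J$, possibly none, with finite multiplicities
$k_1,\dots,k_J$. Call $(J,\sum k_j)$ the \emph{type} of the resonance. There are
countably many types. So it suffices to show that $\rho$ takes finitely many
values on the resonances of this type near $(\Om,w_0,\rho_0)$.

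\smallskip
{\it Step 1: function spaces.} Put
$$s=6+\sum_jk_j,\qquad q(\zeta)=\prod_j(\zeta-a_j)^{k_j}.$$
For $-1\leq i\leq3$, let $\cJ_i$ be the closed subspace of $H^{s+i}(\Om)$ of
functions vanishing to order $i$ on $\pa\Om$ and to order $k_j+i$ at each $a_j$.
First order derivatives map $\cJ_i$ to $\cJ_{i-1}$.

Let $\cO$ be the space of bounded holomorphic functions $\phi$ on $\Om$ with
$q\phi\in H^{s+1}(\Om)$, normed by $\|q\phi\|_{H^{s+1}}$. It is a Hilbert space,
because $q\cO$ consists of the holomorphic functions in $H^{s+1}$ which vanish
to order $k_j$ at each $a_j$.

\begin{lem}\label{mult}
The space $\cO$ embeds continuously in $C^5(\overline\Om)$. For $\phi\in\cO$ and
$-1\leq i\leq2$, multiplication by the real or imaginary part of $\phi'$ is
bounded on $\cJ_i$, with norm at most $C\|\phi\|_\cO$.
\end{lem}

{\bf Proof.} In the interior this follows from Cauchy's estimates. We work near
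a point $a\in\pa\Om$. Let $k=k_j$ if $a=a_j$, and $k=0$ otherwise. Let $R$ and
$d$ be the distances to $a$ and to $\pa\Om$. Define
$$\sigma_n=\begin{cases}1,&n\leq s-k,\\ R^{\,n-s+k},&s-k\leq n\leq s,\\
R^kd^{\,n-s},&n\geq s.\end{cases}$$
We claim that, near $a$,
\begin{equation}
\|\sigma_n\phi^{(n+1)}\|_{L^2}\leq C\|\phi\|_\cO,\qquad 0\leq n\leq s+2.
\label{wt}
\end{equation}
These bounds are unaffected by a conformal change of coordinate which is smooth
up to the boundary. So we may work on a half-disk centered at $a=0$, where
$\zeta^k\phi\in H^{s+1}$. If $v\in H^m$ is holomorphic, $m\geq3$, and $v(0)=0$,
then
$$v(\zeta)/\zeta=\int_0^1v'(t\zeta)\,dt.$$
The right side is bounded, and by Minkowski's inequality its $n$-th derivative
has $L^2$ norm at most $\|v^{(n+1)}\|_{L^2}\int_0^1t^{n-1}dt$ for $n\geq1$. Thus
$\|v/\zeta\|_{H^{m-1}}\leq C\|v\|_{H^m}$. Dividing $k$ times, we find
$$\zeta^l\phi\in H^{s+1-k+l},\qquad 0\leq l\leq k,$$
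with norms at most $C\|\phi\|_\cO$. The case $l=0$ gives the embedding in $C^5$,
and \eqref{wt} for $n\leq s-k$. Leibniz's rule and induction on $l$ give
\eqref{wt} for $n=s-k+l$. For $n>s$, apply Cauchy's estimates to $\phi^{(s+1)}$
on disks of radius $d/2$, on which $R$ and $d$ vary by bounded factors.

Now let $v\in\cJ_i$ have norm one. We must bound the $L^2$ norm of
$\phi^{(n+1)}\nabla^lv$ whenever $n+l\leq s+i$.

If $n\leq s-k$, the two factors lie in $H^{s-k-n}$ and $H^n$. Their product is
in $L^2$, since $s-k\geq2$.

If $s-k<n\leq s$, we use $v\in C^{k+i}$ and Taylor's formula at $a$. This gives
$|\nabla^lv|\leq CR^{k+i-l}\leq C\sigma_n$, and \eqref{wt} applies.

If $n>s$, then $l<i$. We have $|\nabla^iv|\leq CR^k$, so Taylor's formula at the
nearest boundary point gives $|\nabla^lv|\leq Cd^{\,i-l}R^k\leq C\sigma_n$.
Again \eqref{wt} applies.

Finally, the product satisfies the vanishing conditions because $\phi'$ is
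bounded. $\Box$

\smallskip
{\it Step 2: parametrizing the nearby resonances.} We regard complex functions
as vector fields. Let $\mathbf t_j$ be a unit tangent to $\pa\Om$ at $a_j$, and
consider
\begin{equation}
\xi\mapsto\big(\xi\cdot\nu,\ (\xi(a_j)\cdot\mathbf t_j)_j\big)
\in H^{s+7/2}(\pa\Om)\times\bR^J.\label{rh}
\end{equation}
By (E2), the image of the holomorphic fields in $H^{s+4}(\Om)$ is closed and has
finite codimension. The image of the smooth fields is dense. Hence there is a
finite dimensional space $\cY$ of smooth fields such that \eqref{rh} is onto
when $\xi=\phi+Y$, with $\phi\in H^{s+4}$ holomorphic and $Y\in\cY$.

Let $(\widetilde\Om,w,\rho)$ be a nearby resonance of the same type. All zeros
of its function $g$ lie near the $a_j$. By Rolle's theorem, their total
multiplicity near $a_j$ is at most $k_j$. Since the types agree, there is
exactly one zero $\tilde a_j$ near $a_j$, and its multiplicity is $k_j$.

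Let $\varrho$ be the defining function of $\widetilde\Om$. We solve
$$\varrho\circ\Phi=0\ \mbox{ on }\pa\Om,\qquad
(\Phi(a_j)-\tilde a_j)\cdot\mathbf t_j=0,\qquad\Phi=\id+\phi+Y.$$
At the reference resonance, the linearization is \eqref{rh}, up to a smooth
non-vanishing factor. The implicit function theorem, with parameters
$\varrho\in C^{s+6}$ and $\tilde a_j$, gives a solution close to the identity in
$H^{s+4}$. It maps $\overline\Om$ diffeomorphically onto the closure of
$\widetilde\Om$, and $a_j$ to $\tilde a_j$. By Lemma \ref{order}, $W=w\circ\Phi$
belongs to $\cJ_3$. So every nearby resonance of the same type is represented by
a point
$$z=(\phi,Y,W)\in H:=\cO\times\cY\times\cJ_3$$
close to $z_0=(0,0,w_0)$.

\smallskip
{\it Step 3: analyticity.} The bounded functions which multiply each of
$\cJ_{-1},\dots,\cJ_2$ into itself form a Banach algebra, normed by the sum of
the supremum norm and the four operator norms. By Lemma \ref{mult}, the entries
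of $D\Phi$ are continuous affine functions of $z$ with values in this algebra.
Hence the entries of $(D\Phi)^{-1}$ are real analytic near $z_0$. The pull-back
by $\Phi$ of a coordinate derivative is therefore an analytic family of bounded
operators $\cJ_i\to\cJ_{i-1}$, for $0\leq i\leq3$. Composing at most four of
these, we see that \eqref{FG} defines real analytic maps from a neighbourhood of
$z_0$ in $H$ to $\bR$ and to $H^{s-1}(\Om)$.

\smallskip
{\it Step 4: reduction to finite dimensions.} Let
$\dot z=(\dot\phi,\dot Y,\dot W)$, $\xi=\dot\phi+\dot Y$, and
$w'=\dot W-\xi\cdot\nabla w_0$. By Lemma \ref{had} and (E1),
\begin{equation}
\|w'\|_{H^{s+3}}\leq C\big(\|G'(z_0)\dot z\|_{H^{s-1}}+\|w'\|_{L^2}\big).
\label{e1}
\end{equation}
Taking $\dot W=0$, and using the boundedness of $G'(z_0)$, we get
\begin{equation}
\|\xi\cdot\nabla w_0\|_{H^{s+3}}\leq C\big(\|\dot\phi\|_\cO+|\dot Y|\big).
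\label{e2}
\end{equation}
By the choice of $q$, the function $b=\bar\nu g_0/q$ is smooth on $\pa\Om$ and
has \emph{no zeros}. The boundary identity in \eqref{lin} reads
$$\re(b\,q\dot\phi)=-\Delta w'-g_0\,\dot Y\cdot\nu.$$
So (E2), applied to $q\dot\phi$, and the trace theorem give
\begin{equation}
\|\dot\phi\|_\cO\leq C\big(\|w'\|_{H^{s+3}}+|\dot Y|+\|q\dot\phi\|_{L^2}\big).
\label{e3}
\end{equation}
Since $\dot W=w'+\xi\cdot\nabla w_0$, the estimates \eqref{e1}--\eqref{e3} imply
$$\|\dot z\|_H\leq C\big(\|G'(z_0)\dot z\|_{H^{s-1}}
+\|w'\|_{L^2}+\|q\dot\phi\|_{L^2}+|\dot Y|\big).$$
The last three terms are norms of compact operators applied to $\dot z$.
Therefore $G'(z_0)$ has finite dimensional kernel and closed range.

Let $\Pi$ be the orthogonal projection onto this range. By the analytic implicit
function theorem, $\{\Pi G=0\}$ is a finite dimensional real analytic manifold
near $z_0$. By Step 2 and Lemma \ref{had}, every nearby resonance of the given
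type lies on this manifold and is a critical point of $F$, with critical value
$\rho$. A real analytic function of finitely many variables takes only finitely
many values on a compact set of critical points \cite{SS}. This proves part A.
$\Box$

\subsection{Arbitrary dimension}

{\bf Proof of Theorem \ref{main}, part B.}
We verify the hypotheses of Proposition \ref{sard} in Section \ref{app}. Fix a
resonance $(\Om,w_0,\rho_0)$ and an integer $s>N/2+5$. For a function $V$ on
$\pa\Om$, extend $V\nu$ constantly along the normals, multiply by a fixed cutoff
equal to one near $\pa\Om$, and call the result $\mathcal EV$. Let
$$H=H^s(\pa\Om)\times\big(H^s\cap H^3_0(\Om)\big),\qquad z_0=(0,w_0).$$
For $z=(V,W)\in H$ near $z_0$, define $F(z)$ and $G(z)$ by \eqref{FG}, with
$\Phi=\id+\mathcal EV$. Since $H^{s-4}(\Om)$ is an algebra, these maps are real
analytic, with values in $\bR$ and $H^{s-4}(\Om)$. In particular, each of their
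derivatives is bounded on a fixed small ball about $z_0$. Every nearby resonance
is represented by a smooth $z$ which is close to $z_0$ in $C^\infty$.

By Lemma \ref{order} and compactness, there is $k$ such that at each point of
$\pa\Om$ some derivative of $g_0$ of order at most $k$ is non-zero. Let
$\mathcal U$ be the set of resonances $z$ in a sufficiently small
$C^{s+k+1}$ ball about $z_0$. All constants below are uniform for
$z\in\mathcal U$. The $k$-jets of $g\circ\Phi$ are bounded away from zero, and
its $C^{k+1}$ norm is bounded. So Taylor's formula gives
\begin{equation}
\sup_{B(x,\ep)}|g\circ\Phi|\geq c\,\ep^k\label{low}
\end{equation}
for all geodesic balls in $\pa\Om$ of small radius $\ep$.

For $\La\geq1$, let $E_\La\subset H$ consist of the pairs $(\dot V,\dot W)$ in
which $\dot V$ is a combination of eigenfunctions of $-\Delta_{\pa\Om}$ with
eigenvalues at most $\La^2$. For such $\dot V$,
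$$\|\dot V\|_{C^1}\leq C\|\dot V\|_{H^s}\leq C\La^s\|\dot V\|_{L^\infty}.$$
Thus $|\dot V|\geq\frac12\|\dot V\|_{L^\infty}$ on some ball of radius
$c\La^{-s}$. With \eqref{low}, this yields
\begin{equation}
\|\dot V\|_{H^s}\leq C\La^\ell\|(g\circ\Phi)\dot V\|_{L^\infty},\qquad
\ell=s(k+1).\label{div}
\end{equation}

Let $D$ be the dimension of the kernel of $P_{\rho_0}$ in $H_0^2(\Om)$, and let
$\pi$ be the $L^2$ projection onto this kernel, which we identify with $\bR^D$.
By (E1),
$$\|v\|_{H^s}\leq C\big(\|P_{\rho_0}v\|_{H^{s-4}}+|\pi v|\big),\qquad
v\in H^s\cap H_0^2(\Om).$$
For $z\in\mathcal U$, the pull-back of $P_\rho$ is close to $P_{\rho_0}$ in
operator norm, so it satisfies the same estimate. We apply this to
$$v=w'\circ\Phi=\dot W-\mathcal E\dot V\cdot(\nabla w)\circ\Phi,$$
and set $\pi_z\dot z=\pi v$. By \eqref{lin},
$$\|v\|_{H^s}\leq C\big(\|G'(z)\dot z\|+|\pi_z\dot z|\big).$$
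The normals of $\Om$ and $\Phi(\Om)$ at corresponding points are close, so the
boundary identity in \eqref{lin} gives
$\|(g\circ\Phi)\dot V\|_{L^\infty}\leq C\|v\|_{H^s}$. Also
$\|\dot W\|_{H^s}\leq\|v\|_{H^s}+C\|\dot V\|_{H^s}$. Together with \eqref{div},
these bounds prove
$$\|\dot z\|_H\leq C\La^\ell\big(\|G'(z)\dot z\|+|\pi_z\dot z|\big),
\qquad z\in\mathcal U,\ \dot z\in E_\La.$$

Now take any integer $M\geq3\ell+3$. Resonances are smooth, so $\mathcal U$ is a
countable union of sets $K$ which are bounded in $C^{s+M}$. Each $K$ is
precompact in $H$ and lies within $C_K\La^{-M}$ of $E_\La$. By Lemma \ref{had},
$F'$ and $G$ vanish on $K$. Proposition \ref{sard} shows that $F(K)$ has upper
box dimension at most $2(D+1)(\ell+1)/(M-\ell)$.

Here $D$ and $\ell$ do not depend on $M$. Hence, for every $\delta>0$, the set
$F(\mathcal U)$ is a countable union of sets of upper box dimension less than
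$\delta$. Since $F=\rho$ at resonances, the same is true of $S_N$. Thus $S_N$
has Hausdorff dimension zero. A set of upper box dimension less than one is
nowhere dense, so $S_N$ is also meagre. $\Box$

\subsection{Non-circular plates which are not controllable}

{\bf Proof of Theorem \ref{ex}.}
Throughout, $p\in\{1,2\}$. Choose $0<\kappa_1^0<1<\kappa_2^0<2$ with
$\kappa_2^0/\kappa_1^0+\kappa_1^0/\kappa_2^0\in I$, and put
$$\beta_{pj}=\sqrt{j^2-(\kappa_p^0)^2}\quad(j\geq p),\qquad b=\beta_{11}.$$
After a small change of $\kappa_2^0$ we may assume that
\begin{equation}
4b\neq\beta_{12}+\beta_{22},\qquad
\gamma:=\sqrt{1-(\kappa_2^0)^{-2}}\notin\mathbb Q.\label{gen}
\end{equation}

Write points of the plane as $e^{-\zeta/n}$, with $\zeta=t+i\theta$. Invariance
under rotation by $2\pi/n$ becomes $2\pi$-periodicity in $\theta$. With
$\ep=1/n$, the Helmholtz equation at wave number $n\kappa_p$ becomes
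\begin{equation}
(\pa_t^2+\pa_\theta^2)u_p+\kappa_p^2e^{-2\ep t}u_p=0.\label{cyl}
\end{equation}
The separated solutions which are regular at the origin, $t=+\infty$, are
$J_{|j|n}(n\kappa_pe^{-t/n})e^{ij\theta}$. We first construct $u_1,u_2$ in a
collar, and then match them with these solutions.

\smallskip
{\it Step 1: the collar problem.} We treat $\kappa=(\kappa_1,\kappa_2)$,
$\ep\in\bR$, and a real sequence $\delta=(\delta_{pj})\in\ell^\infty$ as
independent parameters, near the \emph{base point} $(\kappa^0,0,0)$. Let
$\mathcal C=(0,1)\times(\bR/2\pi\mathbb Z)$. Let $\chi(t)$ be smooth, equal to
$1$ near $0$ and to $0$ near $1$. For
$$h(\zeta)=\sum_{j\geq1}h_je^{-j\zeta},\qquad h_j\in\bC,$$
small in $H^7(\mathcal C)$, put $\Phi=\zeta+\chi h$. We seek real functions
$U_p=u_p\circ\Phi\in H^9(\mathcal C)$, where $u_p$ solves \eqref{cyl}. On the
Fourier coefficients $U_{p,j}(t)$ in $\theta$ we impose
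\begin{align}
&U_p|_{t=0}=0,\qquad U_{p,0}'(0)=1,\qquad U_{2,1}'(0)=U_{1,1}'(0),\label{c1}\\
&U_{p,j}'(1)=-(\beta_{pj}+\delta_{pj})U_{p,j}(1)\quad\mbox{for }j\geq p.
\label{c2}
\end{align}
At the base point with $h=0$, the problem is coercive on the modes $|j|\geq p$,
and is a Cauchy problem for the finitely many others. It therefore defines an
isomorphism, with right hand sides in $H^7(\mathcal C)$ and data for \eqref{c2}
in $H^{15/2}$. The solution is $U_p=\sin(\kappa_p^0t)/\kappa_p^0$.

Near $t=0$ the pulled back equation is
$$\Delta U_p+\kappa_p^2e^{-2\ep\re\Phi}|1+h'|^2U_p=0.$$
The proof of Lemma \ref{mult}, in the case $k=0$, $s=6$ and for the space
$\cJ_1$, shows that $h'$ and $\overline{h'}$ are bounded multipliers of the
functions in $H^7$ vanishing at $t=0$. Away from $t=0$, all derivatives of $h$
are controlled by its norm. Thus the operator, and hence $U_p\in H^9$, depends
real analytically on $(h,\kappa,\ep,\delta)$. So does the defect
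$$\mathcal D=\pa_t(U_1-U_2)|_{t=0}\in H^{15/2}.$$
By \eqref{c1}, $\mathcal D$ contains only modes $|j|\geq2$.

We linearize in $h$ at the base point. The variation of $U_p$ is
$v_p+\chi\cos(\kappa_p^0t)\re\dot h$, where $v_p$ solves \eqref{cyl} and equals
$-\re\dot h$ at $t=0$. By \eqref{c2}, the $j$-th mode of $v_p$ is a multiple of
$e^{-\beta_{pj}t}$ for $j\geq p$. Hence
$$\dot{\mathcal D}=\sum_{j\geq2}(\beta_{1j}-\beta_{2j})
\re(\dot h_je^{-ij\theta}).$$
We have $\beta_{1j}-\beta_{2j}\asymp1/j$, and the norm of $h$ is equivalent to
the $H^{13/2}$ norm of its trace at $t=0$. So this map is an isomorphism on the
modes $j\geq2$. By the implicit function theorem, $\mathcal D=0$ has a unique
small solution $h=h^\tau$ with prescribed small $h_1=\tau\in\bC$. It is real
analytic in $(\tau,\kappa,\ep,\delta)$.

The resulting $u_1,u_2$ vanish on the curve $\Phi(\{t=0\})$, which is a graph
$t=\eta(\theta)$, and have the same normal derivative there. The problem is
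invariant under translation in $\theta$, so uniqueness gives
$h^\tau(i\theta)=h^{\tau e^{-i\theta}}(0)$. Hence the curve is real analytic.
From now on $\tau$ is real and positive. By uniqueness and reflection,
$\eta,u_1,u_2$ are even in $\theta$.

For $t$ near $1$, the Fourier coefficients of $u_p$ solve
\begin{equation}
y''=(j^2-\kappa_p^2e^{-2\ep t})y,\label{ode}
\end{equation}
and we extend them to all $t$ by this equation. Three of them are not
constrained by \eqref{c2}. Let $y_1,y_2$ be the means of $u_1,u_2$, and let
$\tau y_3$ be the coefficient of $\cos\theta$ in $u_2$. At the base point, the
linearization gives $h=\tau e^{-\zeta}+O(\tau^2)$. For $\dot h=e^{-\zeta}$ we
have $v_1=-e^{-bt}\cos\theta$, and by \eqref{c1} $v_2$ has the same Cauchy data
at $t=0$. So
$$y_3(0)=-1+O(\tau),\qquad y_3'(0)=b+O(\tau).$$
For small $\tau$ and parameters close enough to the base point, we can therefore
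define
$$t_p=\mbox{the zero of $y_p$ near }0,\qquad L=-y_3'(t_2)/y_3(t_2).$$
These depend continuously on $(\tau,\kappa,\ep,\delta)$.

\smallskip
{\it Step 2: $L$ is not constant.} We claim that at the base point
\begin{equation}
L=b+\frac{c_0}{8}(4b-\beta_{12}-\beta_{22})\,\tau^2+O(\tau^3),\qquad
c_0=(\kappa_2^0)^2-(\kappa_1^0)^2.\label{L}
\end{equation}
Let $\<\cdot\>$ denote the average over the curve with respect to the common
measure $\pa_\nu u_p\,d\sigma$. By the formula for $v_1$, its normalized density
with respect to $d\theta/2\pi$ is $1+\tau b\cos\theta+O(\tau^2)$. Apply Green's
formula to $u_p$ and $y(t)\cos j\theta$, between the curve and $t=1$. If $y$
solves \eqref{ode} and the $j$-th coefficient of $u_p$ is a multiple of $y$, the
terms at $t=1$ cancel, and
\begin{equation}
\<y(\eta)\cos j\theta\>=0.\label{null}
\end{equation}
Since $\ep=0$, we may translate $t$ by $O(\tau^2)$ to arrange $\<\eta\>=0$. This
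does not change $L$. Write
$$\eta=\tau\cos\theta+\tau^2\sum_{j\geq0}\eta_j\cos j\theta+O(\tau^3),\qquad
A_m=\<\eta^m\cos\theta\>,\quad B_m=\<\eta^m\cos2\theta\>.$$
The condition $\<\eta\>=0$ gives $\eta_0=-b/2$.

For $j=0$ and $p=2$, \eqref{null} reads $\<\sin(\kappa_2^0(\eta-t_2))\>=0$.
Hence $t_2=O(\tau^3)$.

For $j=2$ we take $y=e^{-\beta_{p2}t}$, which gives
$B_0-\beta_{p2}B_1+\frac12\beta_{p2}^2B_2=O(\tau^3)$. Subtracting the cases
$p=1,2$, we get $B_1=\frac12(\beta_{12}+\beta_{22})B_2+O(\tau^3)$. Up to
$O(\tau^3)$, we have $B_1=\tau^2(\eta_2/2+b/4)$ and $B_2=\tau^2/4$. Therefore
$$\eta_2=\frac{\beta_{12}+\beta_{22}}4-\frac b2.$$
It follows that $A_1=\tau/2+O(\tau^2)$, $A_3=3\tau^3/8+O(\tau^4)$, and
$$A_2=\Big(\frac{3b}8+\eta_0+\frac{\eta_2}2\Big)\tau^3+O(\tau^4)
=\frac{\beta_{12}+\beta_{22}-3b}8\,\tau^3+O(\tau^4).$$

For $j=1$ we take $y=e^{-bt}$ if $p=1$, and $y=y_3/y_3(0)$ if $p=2$. With
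$L_p=-y'(0)$, Taylor expansion in \eqref{null} gives
$$A_0-L_pA_1+\big(1-(\kappa_p^0)^2\big)
\Big(\frac{A_2}2-\frac{L_pA_3}6\Big)=O(\tau^4).$$
Here $L_1=b$, and $L_2=L+O(\tau^3)=b+O(\tau)$. Subtracting,
$$(L-b)A_1=-c_0\Big(\frac{A_2}2-\frac{bA_3}6\Big)+O(\tau^4)
=\frac{c_0}{16}(4b-\beta_{12}-\beta_{22})\tau^3+O(\tau^4).$$
This is \eqref{L}.

By \eqref{gen}, we can fix small $0<\tau_1<\tau_2$, and a compact interval $I'$
of positive length lying strictly between $L|_{\tau=\tau_1}$ and
$L|_{\tau=\tau_2}$. This remains true for $(\kappa,\ep,\delta)$ near the base
point.

\smallskip
{\it Step 3: matching the modes $j\geq p$.} Set $\ep=1/n$. For $j\geq p$ and
$t\geq0$, let
$$y=J_{jn}(n\kappa_pe^{-t/n}),\qquad m=-y'/y,\qquad
\beta(t)=\sqrt{j^2-\kappa_p^2e^{-2t/n}}.$$
The argument of the Bessel function is less than its order, so $y>0$ and $m>0$.
Both $m$ and $\beta$ tend to $j$ as $t\to\infty$, and $m'=m^2-\beta^2$. Hence
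$$(m-\beta)(t)=\int_t^\infty\beta'(t')
\exp\Big(-\int_t^{t'}(m+\beta)\Big)dt'.$$
Since $\beta\geq c>0$ and $0\leq\beta'\leq C/(jn)$, the choice
$\delta_{pj}=m(1)-\beta_{pj}$ satisfies
$$|\delta_{pj}|\leq\frac Cj\Big(\frac1n+|\kappa-\kappa^0|\Big).$$
So $\delta$ is small in $\ell^\infty$ and depends continuously on $\kappa$. With
this choice, \eqref{c2} says that the modes $j\geq p$ of $u_p$ are multiples of
the regular Bessel solutions.

\smallskip
{\it Step 4: matching the other three modes.} The functions $y_1,y_2,y_3$ are
multiples of the regular solutions provided that, for some zeros $x_1,x_2$ of
$J_0$,
\begin{equation}
\kappa_1e^{-t_1/n}=\frac{x_1}n,\qquad\kappa_2e^{-t_2/n}=\frac{x_2}n,\qquad
L=\frac{x_2J_n'(x_2)}{nJ_n(x_2)}.\label{three}
\end{equation}
We use Debye's formulas \cite[\S10.19(ii)]{DLMF}. For $x/n$ in a compact subset
of $(1,\infty)$, the vector $\big(J_n(x),\frac xnJ_n'(x)\big)$ is a positive
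multiple of
$$\big(\cos\Theta,\ -\sqrt{x^2/n^2-1}\,\sin\Theta\big)+O(1/n),\qquad
\Theta=\sqrt{x^2-n^2}-n\arccos\frac nx-\frac\pi4.$$
Consecutive large zeros of $J_0$ differ by $\pi+o(1)$. At bounded distance from
$n\kappa_2^0$, passing to the next zero therefore increases $\Theta$ by
$\pi\gamma+o(1)$. As $\gamma$ is irrational, every orbit of the rotation by
$\pi\gamma$ modulo $\pi$ enters a given open interval within a bounded number of
steps. So for each large $n$ there is a zero $x_2=n\kappa_2^0+O(1)$ for which
the last quotient in \eqref{three} lies in $I'$. Choose also a zero
$x_1=n\kappa_1^0+O(1)$.

Consider \eqref{three} on the box $|\kappa_p-\kappa_p^0|\leq\sigma$,
$\tau_1\leq\tau\leq\tau_2$, with $\sigma$ small and fixed, and $n$ large. In
each equation, the difference of the two sides has opposite signs on the
corresponding pair of faces. The Poincar\'e--Miranda theorem gives a solution.

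For this solution, the Fourier series of $u_p$ continues it to $t\geq1$. The
series converges because $m\geq\beta$ in Step 3, and its sum is regular at the
origin of the plane. So $u_1,u_2$ are Dirichlet eigenfunctions of the
star-shaped domain
$$\Om=\{e^{-(t+i\theta)/n}:\ t>\eta(\theta),\ \theta\in\bR\}\cup\{0\},$$
with eigenvalues $(n\kappa_1)^2,(n\kappa_2)^2$ and equal normal derivatives. The
domain is invariant under rotation by $2\pi/n$ and $\eta$ is not constant, so it
is not a disk. For small $\sigma$, the number
$\rho=\kappa_2/\kappa_1+\kappa_1/\kappa_2$ lies in $I$. Proposition \ref{crit}
completes the proof. $\Box$

\subsection{A Sard lemma with loss of derivatives}\label{app}

We use the following case of Yomdin's theorem \cite{Y}. Let $h$ be a real $C^j$
function, $j\geq2$, on a closed ball of dimension at most $D$, and let
$0<\gamma<1$. Then
\begin{equation}
\{h(y):|\nabla h(y)|\leq\gamma\}\mbox{ is covered by at most }
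C\gamma^{-D/j}\mbox{ intervals of length }\gamma,\label{yom}
\end{equation}
where $C$ depends only on $D$, $j$, the radius, and a bound for $\|h\|_{C^j}$.

\begin{prop}\label{sard}
Let $H,H_1$ be real Hilbert spaces and $B\subset H$ an open ball. Let
$F:B\to\bR$ and $G:B\to H_1$ be smooth, with each derivative bounded on $B$. Let
$K$ be a precompact subset of the concentric ball of half the radius, on which
$F'=0$ and $G=0$. Suppose there are closed subspaces $E_\La\subset H$, bounded
linear maps $\pi_z:H\to\bR^D$, and constants $C$, $\ell\geq1$, $M\geq3\ell+3$,
such that for all $z\in K$ and $\La\geq1$,
\begin{align}
&\operatorname{dist}(z,E_\La)\leq C\La^{-M},\label{h1}\\
&\|x\|\leq C\La^\ell\big(\|G'(z)x\|+|\pi_zx|\big),\qquad x\in E_\La.\label{h2}
\end{align}
Then $F(K)$ has upper box dimension at most $2(D+1)(\ell+1)/(M-\ell)$.
\end{prop}

{\bf Proof.} For large $\La$, put
$$R=\La^{-\ell-1},\qquad\gamma=\La^{\ell-M},$$
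so that $\gamma\leq R^2/\La$. Fix $z_1\in K$. The constants below depend neither
on $z_1$ nor on $\La$. We first show that the part of $K$ within distance $R$ of
$z_1$ lies within $O(\gamma)$ of a smooth patch of dimension at most $D$.

By \eqref{h2}, the map $x\mapsto(\pi_{z_1}x,G'(z_1)x)$ on $E_\La$ has closed
range. Projecting orthogonally onto this range, we obtain a left inverse
$Q:\bR^D\times H_1\to E_\La$ with $\|Q\|\leq C\La^\ell$. For $x\in E_\La$ with
$\|x\|\leq4$, define
$$\Psi(x)=Q\big(\pi_{z_1}x,\ R^{-1}G(z_1+Rx)\big).$$
Then
$$\Psi(x)-x=Q\big(0,\ R^{-1}G(z_1+Rx)-G'(z_1)x\big).$$
Since $G(z_1)=0$, the right side is $O(\La^\ell R)=O(1/\La)$ in each $C^j$ norm.
So $\Psi$ is injective, its image contains the ball of radius $3$, and each
derivative of $\Psi^{-1}$ is uniformly bounded there. Let
$Z=Q(\bR^D\times\{0\})$, and set
$$p(y)=z_1+R\,\Psi^{-1}(y),\qquad y\in Z,\ \|y\|\leq2.$$

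Let $z\in K$ with $\|z-z_1\|\leq R$, and let $x$ be the orthogonal projection of
$(z-z_1)/R$ onto $E_\La$. Then $\|x\|\leq1$, and \eqref{h1} gives
$z=z_1+Rx+O(\La^{-M})$. Since $G(z)=0$, we have $G(z_1+Rx)=O(\La^{-M})$. Hence
$\Psi(x)=y+O(\gamma/R)$, where $y=Q(\pi_{z_1}x,0)\in Z$. In particular
$\|y\|\leq2$, and
\begin{equation}
z=p(y)+O(\gamma).\label{patch}
\end{equation}

We use \eqref{patch} twice. First, let $\mathcal N(R)$ be the least number of
closed balls of radius $R$, centered in $K$, which cover $K$. It is finite by
precompactness. The map $p$ is $CR$-Lipschitz and $\gamma=o(R^2)$. So the part
of $K$ in each such ball is covered by $CR^{-D}$ sets of diameter at most $R^2$.
Thus, for all $R$ up to some $R_0<1$,
$$\mathcal N(R^2)\leq R^{-D-1}\mathcal N(R).$$
Iterating gives $\mathcal N(R)\leq CR^{-D-1}$ along the sequence $R=R_0^{2^i}$.
By monotonicity, $\mathcal N(R)\leq CR^{-2(D+1)}$ for all small $R$.

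Second, the function $h=F\circ p$ is uniformly bounded in each $C^j$. Since
$F'(z)=0$, \eqref{patch} implies $\nabla h(y)=O(\gamma)$ and
$F(z)=h(y)+O(\gamma)$. By \eqref{yom}, the values of $F$ on the part of $K$ in
one ball are covered by $C_j\gamma^{-D/j}$ intervals of length $\gamma$.

Altogether, $F(K)$ is covered by
$$C_j\,\La^{2(D+1)(\ell+1)}\,\gamma^{-D/j}$$
intervals of length $\gamma=\La^{\ell-M}$. Its upper box dimension is therefore
at most $2(D+1)(\ell+1)/(M-\ell)+D/j$, and $j$ is arbitrary. $\Box$

\section{Conclusions}

For the beam, approximate controllability is lost on a countable set of damping
constants. We have shown that this remains true in the plane even after taking
the union over all smooth shapes, provided the control acts on the whole
boundary. In any dimension, the corresponding union has Hausdorff dimension
zero. The explanation is not symmetry, since many non-circular plates are
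resonant. It is that the resonant damping constants are critical values with
respect to changes of shape.

Three questions are left open. First, we have not proved null controllability.
For the beam there is a second obstruction, the condensation of frequencies
\cite{AE1}, so one should expect a larger exceptional set. We do not know
whether a single set of measure zero serves for all smooth plates. Second, we do
not know whether $S_N$ is countable for $N\geq3$, because the spaces of Section
2.2 rely on the zeros of $g$ being isolated. Third, the smoothness used in our
proofs grows with the order of these zeros, so Lipschitz domains would need a
further argument.

\end{document}
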